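# How many conjugate times can an optimal singular arc contain? The minimum time problem with a feedback singular control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimum time problem for a system $\dot\xi=f_0+uf_1$ in dimension $n\ge3$. We assume that the singular control is a feedback and that $f_1$, $[f_0,f_1]$ and their bracket are linearly independent. A regular bang–singular extremal is known to be locally optimal when its singular arc has no conjugate time. We prove that, if $f_1$ and $[f_0,f_1]$ are bracket generating, the singular arc of a weak local minimizer has at most $\lfloor (n-3)/2\rfloor$ interior conjugate times. In every dimension the bound is attained by a regular bang–singular extremal which is a strict global minimizer. Under an open condition on the brackets, which can hold from dimension nine on, every singular arc ending before its second conjugate time is a strict weak local minimizer between its own end-points.

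**Keywords:** minimum time, bang–singular arc, feedback singular control, conjugate times, nilpotent approximation.

## 1. Introduction

This paper concerns the minimum time problem for the system

$$\dot\xi(t)=f_0(\xi(t))+u(t)f_1(\xi(t)),\qquad u(t)\in[-1,1],\tag{1}$$

with end-point constraints

$$\xi(0)=\widehat q_0,\qquad \xi(T)=\widehat q_f.\tag{2}$$

Here $f_0,f_1$ are $C^\infty$ vector fields on a manifold $M$ of dimension $n\ge3$. We fix an admissible triplet $(\widehat T,\widehat\xi,\widehat u)$ such that

$$\widehat u\equiv u_1\in\{-1,1\}\ \text{ on }[0,\widehat\tau),\qquad |\widehat u|<1\ \text{ on }(\widehat\tau,\widehat T).$$

The totally singular case $\widehat\tau=0$ is allowed.

**Definition 1.** *The trajectory $\widehat\xi$ is a* weak local minimizer *if, for some $\varepsilon>0$, no triplet satisfying (1)–(2) has $\widehat T-\varepsilon<T<\widehat T$ and $|u-\widehat u|<\varepsilon$ a.e. on $[0,T]$.*

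Strong local minimizers, for which only the graphs of the trajectories are required to be close, are weak local minimizers.

Poggiolini and Stefani (2008) study the case in which the singular control is a function of the state. They prove that a regular bang–singular extremal is a strict strong local minimizer if the extended second variation of its singular arc is coercive. This remains true when the target is enlarged to the integral curve $\Gamma_f$ of $f_1$ through $\widehat q_f$. By their Lemma 4.1, coercivity amounts to the absence of certain *conjugate times*, whose definition involves no adjoint covector. We ask whether optimality must end at the first of these times and, if not, how many of them an optimal arc can contain.

For singular arcs of corank one, the loss of optimality at the first conjugate time is classical, see Sarychev (1982) and Bonnard and Kupka (1993). Its counterparts for rigid curves are in Bryant and Hsu (1993) and Agrachev and Boarotto (2018). A feedback singular arc, however, has an $(n-2)$-dimensional space of multipliers. With several multipliers, the quadratic necessary conditions allow a choice among them. See Agrachev and Sarychev (1996), Aronna et al. (2012) and, for piecewise regular extremals, Agrachev and Motta (2026). For $n\ge4$ our singular arc has a nonzero multiplier whose second variation vanishes identically, so conditions of this kind do not limit its length. For every multiplier satisfying the strengthened generalized Legendre condition, on the other hand, the index equals the number of interior conjugate times (Lemma 2.2). The question thus depends on terms of higher order.

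Under the independence and bracket generating assumptions of Section 2, the answer is $\lfloor (n-3)/2\rfloor$. Hence the absence of interior conjugate times is necessary for optimality in dimensions three and four, and in no higher dimension.

The upper bound comes from a closed polygon of flows at which the end-point map is a submersion. Raising the rank one arc at a time goes back to Krener (1974), and retracing a path is a standard device in controllability. What is needed here is that each half-turn of the controlled field yields *two* dimensions. The polygon is carried over to (1) by a graded approximation in the sense of Bianchini and Stefani (1990).

The optimality results rest on an identity for the moments of a plane curve with monotonically turning tangent. Its quadratic case is the classical cotangent proof of Wirtinger's inequality. Our example is built on the Goursat normal form, whose locally rigid curves are described in Pasillas-Lépine and Respondek (2001).

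Section 2 contains the assumptions, the results and the computation of the second variation. Section 3 proves the upper bound. Section 4 gives the moment identity and applies it to an open class of systems. Section 5 constructs the minimizers which attain the bound.

## 2. Statement of the results

### 2.1. Notation

We set $f_{01}=[f_0,f_1]$, $f_{001}=[f_0,f_{01}]$ and $f_{101}=[f_1,f_{01}]$. Capital letters denote the corresponding Hamiltonians, for example $F_{101}(\ell)=\langle\ell,f_{101}\rangle$ for $\ell\in T^*M$. We write

$$\widehat q=\widehat\xi(\widehat\tau),\qquad \mathcal D=\operatorname{span}\{f_1,f_{01}\}.$$

A family of vector fields is *bracket generating* at a point if the Lie algebra it generates spans the tangent space there.

Let $d_k$ be the dimension of the free nilpotent Lie algebra of step $k$ on two generators, so that $d_2=3$, $d_4=8$, $d_6=23$. Two vector fields are *free up to step $k$* at a point if their brackets of length at most $k$ span a space of dimension $d_k$ there. The fields themselves count as brackets of length one.

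In the plane we use $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $\nu(\varphi)=(\sin\varphi,-\cos\varphi)$.

### 2.2. Feedback singular controls and conjugate times

**Assumption 1.** *In a neighborhood of $\widehat\xi([\widehat\tau,\widehat T])$ the fields $f_1,f_{01},f_{101}$ are linearly independent, and there is a smooth function $v_S$ such that*

$$f_{001}+v_Sf_{101}\in\mathcal D.\tag{3}$$

*Moreover, $\widehat u=v_S\circ\widehat\xi$ on $(\widehat\tau,\widehat T)$.*

Condition (3) says that the singular control $-F_{001}/F_{101}$ depends only on the base point on the set $\{F_1=F_{01}=0,\ F_{101}>0\}$. This is the feedback hypothesis of Poggiolini and Stefani (2008). Put

$$f_S=f_0+v_Sf_1,\qquad \widehat S_t=\exp(t-\widehat\tau)f_S.$$

**Definition 2.** *A time $t\in(\widehat\tau,\widehat T]$ is* conjugate *if $f_1(\widehat\xi(t))$ and $\widehat S_{t*}f_1(\widehat q)$ are linearly dependent. It is* interior *if $t<\widehat T$.*

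We call $\widehat\xi$ *regular* if it satisfies the Pontryagin Maximum Principle with a normal adjoint covector along which

$$u_1F_1>0\ \text{ on }[0,\widehat\tau),\qquad F_{101}>0\ \text{ on }[\widehat\tau,\widehat T],\qquad u_1F_{001}+F_{101}>0\ \text{ at }\widehat\tau.\tag{4}$$

These are Assumptions 1–4 of Poggiolini and Stefani (2008).

### 2.3. Main results

**Theorem 1 (Main Theorem).**

1. *Let Assumption 1 hold and let $f_1,f_{01}$ be bracket generating at $\widehat q$. If $\widehat\xi$ is a weak local minimizer, then it has at most $\lfloor (n-3)/2\rfloor$ interior conjugate times.*
2. *For every $n\ge3$ there are an analytic system on $\mathbb R^n$ and a regular bang–singular trajectory $\widehat\xi$, with $\widehat\tau>0$, which satisfy these hypotheses and have exactly $\lfloor (n-3)/2\rfloor$ interior conjugate times. No other admissible trajectory goes from $\widehat q_0$ to $\Gamma_f$ in time $T\le\widehat T$.*

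The next result shows that optimality beyond the first conjugate time is not confined to special examples. It concerns the singular arc alone, which we prolong slightly beyond $\widehat T$ as an integral curve of $f_S$.

**Theorem 2.** *Let Assumption 1 hold and let $m\ge1$. Suppose that $f_1,f_{01}$ are free up to step $2m$ at $\widehat q$, and that $f_0(\widehat q)$ is not in the span of their brackets of length at most $2m$. Suppose also that $(\widehat\tau,\widehat T]$ contains fewer than $m$ conjugate times.*

*Then, for some $\varepsilon>0$, the singular arc is the only solution of (1) with*

$$\xi(\widehat\tau)=\widehat q,\qquad \xi(T)=\widehat q_f,\qquad |T-\widehat T|<\varepsilon,\qquad |u-\widehat u|<\varepsilon\ \text{ a.e.}$$

*In particular it is a strict weak local minimizer between its end-points.*

**Remark 1.** The bracket condition in Theorem 2 is open among systems satisfying Assumption 1. It says that the plane field induced by $\mathcal D$ on the local space of orbits of $f_S$ is free up to step $2m$ (see Section 4.2). This is the generic behavior of a germ of plane field when $n-1\ge d_{2m}$, that is $n\ge9$ for $m=2$. Every such germ, spanned by $X_1,X_2$ on a manifold $N$, occurs: take

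$$M=N\times\mathbb R,\qquad f_0=\partial_z,\qquad f_1=\cos z\,X_1+\sin z\,X_2 .$$

We do not determine the exact number of conjugate times allowed by a generic plane field.

**Remark 2.** The bracket generating hypothesis cannot be dropped from Theorem 1. In the system of Remark 1 the elapsed time equals the increment of $z$. Every trajectory is then a minimizer, however many conjugate times it has.

### 2.4. Geometry of the singular arc

Near $\widehat q$ define $g_t=\widehat S_{t*}^{-1}f_1\circ\widehat S_t$. The substitution $\xi=\widehat S_t(\eta)$, $u=v_S(\xi)+w$ turns (1) into

$$\dot\eta=w\,g_t(\eta),\tag{5}$$

and the singular arc into $\eta\equiv\widehat q$, $w\equiv0$.

**Lemma 2.1.** *The flow of $f_S$ preserves $\mathcal D$. For every $t$, the fields $g_t,\partial_tg_t$ form a frame of $\mathcal D$ near $\widehat q$.*

*Proof.* We have

$$[f_S,f_1]=f_{01}-(L_{f_1}v_S)f_1,\qquad [f_S,f_{01}]=f_{001}+v_Sf_{101}-(L_{f_{01}}v_S)f_1 .$$

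Both fields lie in $\mathcal D$, so $\mathcal D$ is invariant. The fields $g_t,\partial_tg_t$ are the pull-backs of the frame $f_1,[f_S,f_1]$. ∎

Given a frame $X_1,X_2$ of $\mathcal D$ near $\widehat q$, write

$$g_t(q)=a_1(t,q)X_1(q)+a_2(t,q)X_2(q),\qquad a=(a_1,a_2),$$

and let $\theta(t)$ be a continuous argument of $a(t,\widehat q)$. By Lemma 2.1, $\dot\theta$ never vanishes. We always orient the frame so that $\dot\theta>0$. In any such frame,

$$t\text{ is conjugate}\iff\theta(t)-\theta(\widehat\tau)\in\{\pi,2\pi,\dots\}.\tag{6}$$

The multipliers of the singular arc are the covectors $\ell\in T^*_{\widehat q}M$ which annihilate every $g_t(\widehat q)$, that is, which annihilate $\mathcal D(\widehat q)$. Given such an $\ell$, choose a function $\beta$ with $\mathrm d\beta(\widehat q)=-\ell$. The second variation used by Poggiolini and Stefani (2008, Section 4) is

$$J''_\ell[w]=\iint_{\widehat\tau<s<t<\widehat T}w(s)w(t)\,L_{g_s}L_{g_t}\beta(\widehat q)\,\mathrm ds\,\mathrm dt .$$

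It is defined on the functions $w\in L^2$ with $\int w(t)g_t(\widehat q)\,\mathrm dt=0$.

**Lemma 2.2.** *If $F_{101}(\ell)=0$, then $J''_\ell=0$. If $F_{101}(\ell)>0$, then the index of $J''_\ell$ equals the number of interior conjugate times.*

*Proof.* Take the frame $f_1,f_{01}$ and consider the closed plane curve $\gamma(t)=\int_{\widehat\tau}^tw(s)a(s,\widehat q)\,\mathrm ds$. The integrand of $J''_\ell$ has zero integral over the whole square, so we may replace $L_{g_s}L_{g_t}$ by $\frac12L_{[g_s,g_t]}$. Since $[g_s,g_t]\equiv\det(a(s),a(t))f_{101}$ modulo $\mathcal D$, we get

$$J''_\ell[w]=-\tfrac12F_{101}(\ell)\int\det(\gamma,\dot\gamma)\,\mathrm dt .$$

Use $\theta$ as parameter and set $h=\langle\gamma,\nu\rangle$. Then $\gamma=h\nu+h'e$ and $\gamma'=(h+h'')e$. As $w$ varies, $h$ ranges over $H^2_0(\theta(\widehat\tau),\theta(\widehat T))$, and

$$J''_\ell[w]=\tfrac12F_{101}(\ell)\int(h'^2-h^2)\,\mathrm d\theta .$$

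Since $H_0^2$ is dense in $H^1_0$, the index of the integral is the number of integers $j\ge1$ with $j\pi<\theta(\widehat T)-\theta(\widehat\tau)$. Now apply (6). ∎

## 3. Controllability along the singular arc

In this section $m=\lfloor(n-1)/2\rfloor$, so that $m\ge1$ and $n\le2m+2$.

### 3.1. A closed polygon

Let $Y_1,Y_2$ be complete smooth vector fields on $\mathbb R^n$, bracket generating at every point, with $Y_2(0)\ne0$. Put $Y(\alpha)=\cos\alpha\,Y_1+\sin\alpha\,Y_2$.

Fix disjoint open intervals $B_1<\dots<B_m$ in $(-\pi/2,0)$. For $0\le j\le m$, $\alpha_i\in B_i$ and $s_i\in\mathbb R$, define

$$\Pi_j(s_0,\alpha_1,s_1,\dots,\alpha_j,s_j)=\exp s_jY(\alpha_j)\circ\dots\circ\exp s_1Y(\alpha_1)\circ\exp s_0Y(-\pi/2)\,(0).$$

**Lemma 3.1.** *For some value of the parameters, the image of $\mathrm d\Pi_m$ and the values of $Y_1,Y_2$ at the point $\Pi_m$ together span $\mathbb R^n$.*

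*Proof.* The bracket generating condition implies:

$(*)$ $Y_1$ and $Y_2$ cannot both be everywhere tangent to a submanifold of dimension less than $n$.

We show by induction that $\Pi_j$ has rank $\min\{n,2j+1\}$ somewhere. For $j=0$ this follows from $Y_2(0)\ne0$. If $\Pi_{j-1}$ has rank $n$ somewhere, so does $\Pi_j$.

Otherwise $\Pi_{j-1}$ embeds an open set of parameters onto a submanifold $V$ of dimension $2j-1<n$. By $(*)$ there are $\bar p\in V$ and $\bar\alpha\in B_j$ such that $Z:=Y(\bar\alpha)$ is not tangent to $V$ at $\bar p$. Set

$$\Psi(p,s,\alpha)=\exp sY(\alpha)(p),\qquad p\in V.$$

The map $\Psi(\cdot,\cdot,\bar\alpha)$ embeds a product neighborhood of $(\bar p,0)$ onto a submanifold $V'$ of dimension $2j$, with tangent spaces

$$(\exp sZ)_*\big(T_pV+\mathbb RZ(p)\big).$$

If $2j=n$, the induction step is complete. Suppose $2j<n$ and put $Z^\perp=Y(\bar\alpha+\pi/2)$. The variation formula gives

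$$(\exp sZ)_*^{-1}\,\partial_\alpha\Psi(p,s,\bar\alpha)=\int_0^s(\exp rZ)_*^{-1}Z^\perp(\exp rZ(p))\,\mathrm dr .$$

If $\partial_\alpha\Psi$ were tangent to $V'$ for all $(p,s)$ in the neighborhood, this integral would lie in $T_pV+\mathbb RZ(p)$ for all $s$. So would its derivative in $s$, and hence $Z^\perp$ would be tangent to $V'$. Since $Z$ is tangent to $V'$, this contradicts $(*)$. Thus $\Pi_j$ has rank $2j+1$ somewhere.

If $n=2m+1$, the lemma follows. If $n=2m+2$, then $\Pi_m$ embeds an open set onto a hypersurface, and we apply $(*)$ once more. ∎

**Lemma 3.2.** *Let $K=2m+3$ and, for $\sigma,s\in\mathbb R^K$, let*

$$E(\sigma,s)=\exp s_K(Y_1+\sigma_KY_2)\circ\dots\circ\exp s_1(Y_1+\sigma_1Y_2)\,(0).$$

*There are a point $(\bar\sigma,\bar s)$ and integers $k_1,\dots,k_K\in\{0,\dots,m\}$ such that:*

1. *$E(\bar\sigma,\bar s)=0$, and $E$ is a submersion at $(\bar\sigma,\bar s)$;*
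2. *the pairs $(k_i,\bar\sigma_i)$ are strictly increasing in the lexicographic order.*

*Proof.* Take the parameters given by Lemma 3.1. Starting from $0$, follow the fields $Y(\alpha)$ with the $K$ successive angles

$$-\tfrac\pi2<\alpha_1<\dots<\alpha_m<0<\alpha_m+\pi<\alpha_{m-1}+2\pi<\dots<\alpha_1+m\pi<-\tfrac\pi2+(m+1)\pi .$$

The first $m+1$ flows are those of $\Pi_m$. The flow with angle $0$ is followed for time zero. Since $Y(\alpha+\pi)=-Y(\alpha)$, the times of the last $m+1$ flows can be chosen so that they undo the first $m+1$ in reverse order. The end-point is then $0$.

Keep the last $m+1$ flows fixed, and vary the arguments of $\Pi_m$ and the time of the middle flow. The image of $\mathrm d\Pi_m$ contains $Y(\alpha_m)$, and $Y(\alpha_m),Y(0)$ have the same span as $Y_1,Y_2$. By Lemma 3.1, the end-point is a submersion in these variables, which include neither the first nor the last angle.

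By the implicit function theorem, we may therefore slightly increase the first angle and decrease the last one, adjusting the other variables so that the end-point remains $0$. The submersion property and the strict ordering persist. Every angle now has the form $k_i\pi+\arctan\bar\sigma_i$ with $0\le k_i\le m$. Finally, use $Y(\alpha)=\cos\alpha\,(Y_1+\tan\alpha\,Y_2)$ and rescale the times. ∎

### 3.2. Transfer to the original system

We use the following approximation theorem, see Bianchini and Stefani (1990) and Hermes (1991). Let $X_1,X_2$ be bracket generating at $\widehat q$. Give them the weights $2$ and $3$, and give each bracket the sum of the weights of its factors. Then there are coordinates $z$ centered at $\widehat q$ and positive integers $r_1\le\dots\le r_n$ with these properties.

* For each $r$, the number of $r_j\le r$ is the dimension of the span at $\widehat q$ of the brackets of weight at most $r$.
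* With $\Delta_\varepsilon z=(\varepsilon^{r_1}z_1,\dots,\varepsilon^{r_n}z_n)$, the fields $Y_1^\varepsilon=\varepsilon^2\Delta_\varepsilon^*X_1$ and $Y_2^\varepsilon=\varepsilon^3\Delta_\varepsilon^*X_2$ extend smoothly to $\varepsilon=0$.
* The limits $Y_1,Y_2$ are polynomial, homogeneous with respect to $\Delta_\varepsilon$, and bracket generating at $0$.

By homogeneity, $Y_1,Y_2$ are triangular, hence complete, and they are bracket generating everywhere. If $X_1(\widehat q),X_2(\widehat q)$ are independent, then $r_1=2$ and $r_2=3$. In this case $Y_2(0)\neq0$, because only a bracket of weight $3$ can have a nonzero $z_2$-component at $0$. Thus Lemma 3.2 applies.

The weights are unequal so that all the slopes $\bar\sigma_i$ can be realized near $m+1$ instants, spaced half a turn apart.

**Lemma 3.3.** *Let $f_1,f_{01}$ be bracket generating at $\widehat q$, and let $[t',t'']\subset[\widehat\tau,\widehat T]$ satisfy $\theta(t'')-\theta(t')>m\pi$. For every $\kappa>0$, the points $\eta(t'')$ reached by (5) from $\eta(t')=\widehat q$ with $|w|<\kappa$ form a neighborhood of $\widehat q$.*

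*Proof.* Choose $t_0<\dots<t_m$ in $(t',t'')$ with $\theta(t_k)=\theta(t_0)+k\pi$. Rotate the frame by a constant angle so that $\theta(t_0)=0$, and apply the approximation theorem to this frame. Near $(t_k,\widehat q)$ we have

$$g_t=a_1(X_1+bX_2),\qquad b=a_2/a_1,\qquad b(t,\widehat q)=\tan\theta(t).$$

Put $\omega_k=\dot\theta(t_k)>0$ and $A_k=a_1(t_k,\widehat q)\neq0$.

Let $(\sigma,s)$ be close to the point $(\bar\sigma,\bar s)$ of Lemma 3.2, and let $\mu,\varepsilon>0$ be small. For each $i$, with $k=k_i$, set

$$w(t)=\frac{\varepsilon\,\omega_k\,s_i}{\mu A_k}\qquad\text{for}\quad t=t_k+\frac{\varepsilon(\sigma_i+\mu\rho)}{\omega_k},\quad\rho\in[0,1],\tag{7}$$

and set $w=0$ elsewhere. By the lexicographic ordering, these $K$ intervals are disjoint and occur in the order of $i$. On the $i$-th interval, $z=\Delta_\varepsilon^{-1}\eta$ solves

$$\frac{\mathrm dz}{\mathrm d\rho}=s_i\,\frac{a_1(t,\Delta_\varepsilon z)}{A_k}\Big(Y_1^\varepsilon(z)+\frac{b(t,\Delta_\varepsilon z)}{\varepsilon}\,Y_2^\varepsilon(z)\Big),$$

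with $t$ as in (7).

The function $b(t,\Delta_\varepsilon z)$ is smooth in $(\varepsilon,\mu,\sigma_i,\rho,z)$ and vanishes at $\varepsilon=0$. Since every $r_j\ge2$, its $\varepsilon$-derivative there is $\sigma_i+\mu\rho$. The right-hand side therefore extends smoothly to a neighborhood of $\mu=\varepsilon=0$, and at $\mu=\varepsilon=0$ it equals $s_i(Y_1+\sigma_iY_2)$.

Consequently the final value of $z$ is a smooth function $\mathcal E(\sigma,s;\mu,\varepsilon)$ with $\mathcal E(\cdot\,;0,0)=E$. By the implicit function theorem, for all small $\mu,\varepsilon$ the map $\mathcal E(\cdot\,;\mu,\varepsilon)$ sends a fixed small neighborhood of $(\bar\sigma,\bar s)$ onto a neighborhood of $0$. Fix such a $\mu>0$, and then take $\varepsilon$ so small that (7) gives $|w|<\kappa$. ∎

### 3.3. Proof of the first part of the Main Theorem

Suppose there are more than $\lfloor(n-3)/2\rfloor=m-1$ interior conjugate times. By (6), some interval $[t',t'']\subset(\widehat\tau,\widehat T)$ satisfies $\theta(t'')-\theta(t')>m\pi$.

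Fix $\kappa>0$. By Lemma 3.3, for every small $s>0$ there is a control with $|w|<\kappa$ which steers (5) from $\eta(t')=\widehat q$ to $\eta(t'')=\exp sf_S(\widehat q)$. Define

$$\xi(t)=\begin{cases}\widehat\xi(t)&t\in[0,t'],\\ \widehat S_t(\eta(t))&t\in[t',t''],\\ \widehat\xi(t+s)&t\in[t'',\widehat T-s].\end{cases}$$

This curve is continuous and reaches $\widehat q_f$ at time $\widehat T-s$.

On $[t',t'']$ its control is $v_S(\xi)+w=\widehat u+O(\kappa)$. This is admissible for small $\kappa$, since $\max_{[t',t'']}|\widehat u|<1$. On the last interval the control is $\widehat u(t+s)=\widehat u(t)+O(s)$, which is also admissible. As $\kappa$ and $s$ can be arbitrarily small, $\widehat\xi$ is not a weak local minimizer. ∎

## 4. Optimality beyond the first conjugate time

### 4.1. A moment identity

**Lemma 4.1.** *Let $x,y$ be Lipschitz functions on $[\varphi_0,\varphi_1]$ with $x'=\rho\sin\varphi$ and $y'=\rho\cos\varphi$ for some bounded $\rho$. Let $P$ be a polynomial with a multiple root at $x(\varphi)$ for every $\varphi\in\pi\mathbb Z\cap[\varphi_0,\varphi_1]$. Then*

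$$\int_{\varphi_0}^{\varphi_1}P'(x)\,y'\,\mathrm d\varphi=\Big[P(x)\cot\varphi\Big]_{\varphi_0}^{\varphi_1}+\int_{\varphi_0}^{\varphi_1}\frac{P(x)}{\sin^2\varphi}\,\mathrm d\varphi,\tag{8}$$

*where $P(x)\cot\varphi$ is given the value $0$ on $\pi\mathbb Z$.*

*Proof.* We have $P(x(\varphi))=O(\sin^2\varphi)$, so $P(x)\cot\varphi$ is continuous. Outside a finite set it is locally Lipschitz, with bounded derivative $P'(x)y'-P(x)/\sin^2\varphi$. It is therefore Lipschitz, and integration gives (8). ∎

We shall apply (8) with a nonnegative $P$ *which depends on the competing trajectory*. Each half-turn requires one double root. A fixed multiplier would correspond to a fixed $P$.

### 4.2. Proof of Theorem 2

Let $(T,\xi,u)$ be as in the statement. Below, $c$ and $C$ are positive constants independent of this triplet and of $\varepsilon$, once $\varepsilon$ is small. By Gronwall's lemma, the corresponding solution of (5) has $w=O(\varepsilon)$ and stays within $O(\varepsilon)$ of $\widehat q$. It ends at

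$$\eta(T)=\exp(\widehat T-T)f_S(\widehat q).\tag{9}$$

*Step 1: reduction to a plane curve.* Since $f_S\equiv f_0$ modulo $\mathcal D$, the vector $f_S(\widehat q)$ is not in the span of the brackets of length at most $2m$. This span does not depend on the frame of $\mathcal D$.

Let $N$ be the quotient of a flow box of $f_S$ at $\widehat q$ by its orbits, and let $o$ be the image of $\widehat q$. By Lemma 2.1, $\mathcal D$ projects onto a plane field on $N$. Choose functions $x_1,x_2$ on $N$, vanishing at $o$, whose differentials form a coframe of this plane field, and let $X_1,X_2$ be the dual frame.

This frame lifts uniquely to a frame of $\mathcal D$, which we use to define $a$ and $\theta$. We exchange $x_1$ and $x_2$ if needed to have $\dot\theta>0$. The projection is injective on the span of the brackets of length at most $2m$, so $X_1,X_2$ are free up to step $2m$ at $o$.

By (9), $\eta$ projects to a loop at $o$. Let $\gamma$ be the image of this loop under $(x_1,x_2)$, so that $\dot\gamma=w\,a(t,\eta)$. The angle $\varphi(t)=\arg a(t,\eta(t))$ satisfies $\dot\varphi=\dot\theta+O(\varepsilon)\ge c$. Using it as parameter, we obtain

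$$\gamma'=\rho\,e(\varphi),\qquad|\rho|\le C\varepsilon,\qquad\gamma(\varphi_0)=\gamma(\varphi_1)=0.\tag{10}$$

By (6) and the hypothesis, $\theta(\widehat T)-\theta(\widehat\tau)<m\pi$. Hence there is a fixed $\chi\in(0,\pi/2)$ such that $\varphi_1-\varphi_0<m\pi-\chi$ for small $\varepsilon$.

Let $\delta=\max|\gamma|=O(\varepsilon)$. If $\delta=0$, then $w=0$ a.e., and (9) gives $T=\widehat T$. So we assume $\delta>0$ and derive a contradiction.

*Step 2: the moments are small.* For a word $I=(i_1,\dots,i_j)$ in the letters $1,2$, put

$$\mathcal S_I(\gamma)=\int_{\varphi_0<s_1<\dots<s_j<\varphi_1}\mathrm d\gamma_{i_1}(s_1)\cdots\mathrm d\gamma_{i_j}(s_j),\qquad X_I=L_{X_{i_1}}\cdots L_{X_{i_j}}.$$

We claim that

$$|\mathcal S_I(\gamma)|\le C\delta^{2m+1}\qquad\text{for }1\le|I|\le2m.\tag{11}$$

The length of $\gamma$ need not be $O(\delta)$, so we use the transformation of Goh (1966). Write $\gamma=\delta(h\nu+h'e)$, as in Lemma 2.2. Then $|h|,|h'|\le1$, both vanish at $\varphi_0$ and $\varphi_1$, and $\rho=\delta(h+h'')$.

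Put $X(\varphi)=\cos\varphi\,X_1+\sin\varphi\,X_2$, and consider on $N$ the equation

$$\eta_\lambda'=\lambda(h+h'')X(\varphi)(\eta_\lambda),\qquad\eta_\lambda(\varphi_0)=o.$$

For $\lambda=\delta$ its solution is the projected loop. The substitution $\eta_\lambda=\exp(\lambda h'X(\varphi))(\zeta_\lambda)$ gives

$$\zeta_\lambda'=\lambda h\,X(\varphi)(\zeta_\lambda)-\int_0^{\lambda h'}(\exp rX(\varphi))_*^{-1}\,X(\varphi+\tfrac\pi2)\big(\exp rX(\varphi)(\zeta_\lambda)\big)\,\mathrm dr .$$

The right-hand side is a fixed smooth function of $(\varphi,\zeta_\lambda,\lambda h,\lambda h')$ which vanishes for $\lambda=0$. Hence $\zeta_\lambda$ exists for $|\lambda|\le c$, and its derivatives in $\lambda$ up to order $2m+1$ are bounded independently of $h$. Moreover, $\eta_\lambda(\varphi_1)=\zeta_\lambda(\varphi_1)$.

Let $\psi$ be a smooth function on $N$. By the Volterra expansion, the $j$-th Taylor coefficient of $\lambda\mapsto\psi(\eta_\lambda(\varphi_1))$ at $0$ is $\sum_{|I|=j}\mathcal S_I(\gamma/\delta)X_I\psi(o)$. Since $\eta_\delta(\varphi_1)=o$, Taylor's formula at $\lambda=\delta$ yields

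$$\Big|\sum_{1\le|I|\le2m}\mathcal S_I(\gamma)\,X_I\psi(o)\Big|\le C_\psi\,\delta^{2m+1}.$$

Hörmander and Melin (1978) prove that, for fields free up to step $k$ at $o$, the numbers $X_I\psi(o)$ with $|I|\le k$ can be prescribed arbitrarily. Choosing one $\psi$ for each word gives (11).

*Step 3: one moment is large.* For $\alpha\in\{\varphi_0,\varphi_0-\chi\}$ put

$$x=\langle\gamma,e(\alpha+\tfrac\pi2)\rangle,\qquad y=\langle\gamma,e(\alpha)\rangle .$$

Then $x'=\rho\sin(\varphi-\alpha)$ and $y'=\rho\cos(\varphi-\alpha)$. For one of the two values of $\alpha$ we have $\max|x|\ge c\delta$, and we fix that value.

The angle $\varphi-\alpha$ stays in $[0,m\pi)$, so it meets at most $m-1$ positive multiples of $\pi$. Let $Q$ be a monic polynomial of degree $m$, with all its roots in $[-\delta,\delta]$, which vanishes at $0$ and at the corresponding values of $x$. Apply Lemma 4.1 with $P=Q^2$. The boundary terms vanish, and (10) gives

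$$\int P'(x)\,\mathrm dy\ \ge\int P(x)\,\mathrm d\varphi\ \ge\frac1{C\varepsilon}\int P(x)\,|x'|\,\mathrm d\varphi\ \ge\frac c\varepsilon\,\delta^{2m+1}.\tag{12}$$

For the last inequality, note that the range of $x$ is an interval of length $L\ge c\delta$. By translation and scaling, the square of a monic polynomial of degree $m$ has integral at least $cL^{2m+1}$ over such an interval.

The left-hand side of (12) is a linear combination, with bounded coefficients, of the integrals $\int x^j\,\mathrm dy$ with $j\le2m-1$. Each of these is a linear combination, with bounded coefficients, of the $\mathcal S_I(\gamma)$ with $|I|=j+1$. By (11), the left-hand side is at most $C\delta^{2m+1}$. This contradicts (12) for small $\varepsilon$. ∎

## 5. An example

We now prove the second part of the Main Theorem. Let $m=\lfloor(n-1)/2\rfloor$. On $\mathbb R^n$, with coordinates $(x,y_0,\dots,y_{n-3},z)$, set

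$$X=\partial_x,\qquad Y=\sum_{j=0}^{n-3}x^j\partial_{y_j}-x^{n-2}\partial_z,$$

$$f_0=\partial_z,\qquad f_1=\mathrm e^{-z}(\sin z\,X+\cos z\,Y).$$

### 5.1. The reference extremal

The field $f_0$ commutes with $X$ and $Y$. Hence

$$\mathcal D=\operatorname{span}\{X,Y\},\qquad f_{001}\in\mathcal D,\qquad f_{101}\equiv-\mathrm e^{-2z}[X,Y]\pmod{\mathcal D}.$$

The fields $X,Y,[X,Y]$ are everywhere independent, and (3) holds with $v_S=0$. The field $X$ and the fields $\operatorname{ad}_X^jY$, $0\le j\le n-2$, span $\mathbb R^n$. Thus $f_1,f_{01}$ are bracket generating.

The singular arc has $u=0$, $x=0$ and $y_j=0$, with $z$ running from $2\pi/3$ to $m\pi$. Along it

$$f_1=\mathrm e^{-z}(\sin z\,\partial_x+\cos z\,\partial_{y_0}),$$

and $\widehat S_t$ is a translation. The conjugate times therefore correspond to $z=2\pi/3+k\pi$ with $1\le k\le m-1$. All of them are interior, and $m-1=\lfloor(n-3)/2\rfloor$. The curve $\Gamma_f$ is the line through $\widehat q_f$ parallel to the $y_0$-axis.

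On the singular arc take the adjoint covector $\mathrm dz-\mathrm dy_1$ if $n\ge4$, and $\mathrm dz$ if $n=3$. It satisfies

$$F_0=1,\qquad F_1=F_{01}=F_{001}=0,\qquad F_{101}=\mathrm e^{-2z}>0.$$

Prolong the extremal backward with $u=1$. At the junction, $F_1$ and its first derivative vanish, while its second derivative from the left is $F_{101}>0$. So $F_1>0$ before the junction on a sufficiently short bang arc. The Maximum Principle then holds in normal form, and so does (4).

We choose the bang arc so short that its initial point $\widehat q_0$ also has $z=z_0\in(\pi/2,2\pi/3)$ and $x=x_0\in(-1/3,0)$.

### 5.2. Comparison of the costs

Consider any admissible trajectory from $\widehat q_0$ which reaches $\Gamma_f$ at a time $T$. As long as $|x|\le1$ and $z\ge\pi/2$, we have

$$\dot z\ge1-\mathrm e^{-\pi/2}>\tfrac34,\qquad \Big|\frac{\mathrm dx}{\mathrm dz}\Big|\le\tfrac43\,\mathrm e^{-z}.$$

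It follows that $|x-x_0|<1/3$, so these bounds hold for all times. We may thus use $z\in[z_0,m\pi]$ as parameter.

Set $y_{n-2}=t-z$ and $\rho=u\,\mathrm e^{-z}/\dot z$. Then

$$x'=\rho\sin z,\qquad y_j'=x^j\rho\cos z\quad(0\le j\le n-2).$$

Let $\widehat x(z)$ denote the $x$-component of the reference trajectory. From the competitor $x(z)$ form the polynomial

$$P(r)=r^2\prod_{k=1}^{m-1}\big(r-x(k\pi)\big)^2,\qquad P'(r)=\sum_{j=1}^{n-2}c_jr^j .$$

Here $c_{n-2}=2m$ if $n$ is odd, and $c_{n-2}=0$ if $n$ is even.

Lemma 4.1 applies with this $P$ to both trajectories, because $x(m\pi)=0$ and $\widehat x(k\pi)=0$ for $1\le k\le m$. The boundary terms in (8) agree, and so do the increments of $y_1,\dots,y_{n-3}$. The free coordinate $y_0$ does not enter, since $P'(0)=0$. Subtracting the two identities gives

$$c_{n-2}\,(T-\widehat T)=\mathcal L(x)-\mathcal L(\widehat x),\qquad\mathcal L(v):=\int_{z_0}^{m\pi}\frac{P(v(z))}{\sin^2z}\,\mathrm dz.\tag{13}$$

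**Lemma 5.1.** *We have $\mathcal L(x)\ge\mathcal L(\widehat x)$, with equality only if $x\equiv\widehat x$.*

*Proof.* At a point with $x=r$, $|r|\le1$, the largest value of $x'$ allowed by $|u|\le1$ is

$$G(z,r)=\frac{|\sin z|}{\mathrm e^z-\operatorname{sgn}(\sin z)\,r^{n-2}\cos z}.$$

Put $R(z,r)=G(z,r)\sin^2z$. On $[\pi/2,\pi)$ the numerator of $R$ decreases and its denominator increases, so $R$ is strictly decreasing in $z$. For $z\ge\pi$,

$$R(z,r)\le\frac1{\mathrm e^\pi-1}<\frac1{22}<\frac{3\sqrt3/8}{\mathrm e^{2\pi/3}+1/2}\le R(2\pi/3,r).$$

Therefore

$$R(z,r)<R(\bar z,r)\qquad\text{whenever }\bar z\in[\pi/2,2\pi/3]\text{ and }z>\bar z.\tag{14}$$

On $[z_0,2\pi/3]$ we have $\widehat x'=G(z,\widehat x)>0$ and $x'\le G(z,x)$, so $x\le\widehat x$ there. Let $\widehat z\colon(x_0,0)\to(z_0,2\pi/3)$ be the inverse of $\widehat x$. Then $x(z)=r\in(x_0,0)$ implies $z\ge\widehat z(r)$.

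Define $W(r)=1/R(\widehat z(r),r)$ on $(x_0,0)$, and $W=0$ elsewhere. By (14),

$$W(x)\,x'\sin^2z\le1\quad\text{a.e.},\tag{15}$$

and equality at a point $z$ forces $x(z)=\widehat x(z)$. For $\widehat x$, equality holds a.e. on the bang arc, while $P(\widehat x)=0$ on the singular arc. Since $P\ge0$, the change of variables formula gives

$$\mathcal L(x)\ge\int_{z_0}^{m\pi}P(x)W(x)\,x'\,\mathrm dz=\int_{x_0}^0P(r)W(r)\,\mathrm dr=\mathcal L(\widehat x).$$

Suppose equality holds. By (15) and continuity, at every $z$ either $P(x(z))=0$ or $x(z)=\widehat x(z)$. Each $r\in(x_0,0)$ is a value $x(z)$, and if $P(r)\neq0$ then necessarily $z=\widehat z(r)$. So $x=\widehat x$ on a dense subset of $[z_0,2\pi/3]$, and hence on all of it. On $[2\pi/3,m\pi]$ the continuous function $x$ starts at $0$ and takes its values among the finitely many roots of $P$. Thus $x\equiv0$ there. ∎

If $T\le\widehat T$, then (13) and Lemma 5.1 give $x\equiv\widehat x$. When $\sin z\ne0$, the value of $x'$ determines $u$. The two controls therefore agree a.e. as functions of $z$, so the two trajectories coincide and $T=\widehat T$. This completes the proof of the Main Theorem. ∎

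**Remark 3.** For even $n$ the left-hand side of (13) vanishes. In that case $\widehat\xi$ is the only admissible trajectory from $\widehat q_0$ to $\Gamma_f$.

**Remark 4.** The word "interior" cannot be removed from the first part of the Main Theorem. In the same system consider the totally singular arc $x=0$, $\pi\le z\le(m+1)\pi$, which ends at its $m$-th conjugate time. Give $P$ the double roots $0,x(2\pi),\dots,x(m\pi)$. Then (13) holds on this interval with $\mathcal L(\widehat x)=0$, and $\mathcal L(x)>0$ unless $x\equiv0$. So this arc is a strict global minimizer as well.
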